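# The Price of Implicit Centers in Representing the Knowledge of Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

DRPR (Law et al., 2019) embeds examples so that soft clustering reproduces the class probabilities of a teacher. Each cluster center is implicit: it is the teacher-weighted mean of the embedded points. We ask how much of the teacher's information survives this constraint when the dimension is unlimited and the optimization is exact. For $k$ balanced classes and perplexity at most $p\le k/e$, the worst case is $\Theta(\log k/\sqrt p)$ nats. For general class priors it is $\Theta(\log k/p)$, where $\log(k/p)$ is the teacher's information. It follows that the largest unavoidable loss is $\log k-\log\log k+O(1)$, although mapping all examples to one point never loses more than $\log k$. The effect is distinct from the softmax bottleneck. We give a Gaussian mixture posterior with $\Omega(\log k)$ nats that free centers reproduce exactly in five dimensions, while implicit centers retain at most 10 nats in any dimension.

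## 1 INTRODUCTION

Representing a class by the mean of its examples is common in metric learning (Mensink et al., 2012; Snell et al., 2017). With hard labels and an unrestricted embedding, it costs nothing, because each class can be sent to its own distant point. Law et al. (2019) extend the construction to soft labels. Their method, DRPR, is meant to display which classes a teacher network confuses.

When a DRPR student fits poorly, the natural suspects are its dimension, its encoder and its optimizer. The statistical guarantee of Law et al. accordingly compares the student with the best encoder in a given class, and attributes the loss of that encoder to the limited expressiveness of the class. We study the loss that remains once all three limitations are removed. *How much of a teacher's knowledge can be stored in a point cloud whose centers are its own class means?* To our knowledge, this quantity has not been studied.

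**Proposed approach:** We compare the teacher with its *decoys*. These are soft assignments whose clustering cost is no larger than the teacher's in every embedding. The optimal student reproduces the least informative decoy. We construct nearly uninformative decoys from expander graphs and from averaging over great circles, and we match the expander bounds with an explicit student.

**Contributions:** (1) We characterize the optimal student of every teacher. (2) We determine, up to absolute constants, the information that DRPR is guaranteed to retain. This gives its worst-case loss up to an additive constant. (3) We show that almost all information can be lost even when free centers are exact in two or five dimensions. (4) We show that the optimal student can keep the teacher's top class and discard its runners-up.

## 2 THE INFORMATION RETAINED BY DRPR

Section 2.1 fixes the setting and Section 2.2 states the main results. Proofs are in Appendix A. Logarithms are natural, and all implied constants are absolute.

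### 2.1 STUDENTS WITH IMPLICIT CENTERS

**Teacher:** A teacher is a row-stochastic matrix $Y\in[0,1]^{n\times k}$ with rows $\mathbf y_i$ and no zero column. Its priors are $\pi_c=\frac1n\sum_iY_{ic}$. It is *balanced* if all $\pi_c=1/k$. For a row-stochastic $Q$ of the same size, write

$$I_\pi(Q)=\frac1n\sum_{i}D_{\mathsf{KL}}(\mathbf q_i\|\boldsymbol\pi).$$

The teacher's *information* $I(Y)=I_\pi(Y)\le\log k$ is the mutual information between a uniformly random example and its label.

**Student:** An embedding $F=[\mathbf f_1,\dots,\mathbf f_n]^\top\in\mathbb R^{n\times d}$ has centers and predictions

$$\boldsymbol\mu_c=\frac{\sum_iY_{ic}\mathbf f_i}{\sum_iY_{ic}},\qquad \Psi_{ic}=\frac{\pi_c\exp(-\|\mathbf f_i-\boldsymbol\mu_c\|^2)}{\sum_b\pi_b\exp(-\|\mathbf f_i-\boldsymbol\mu_b\|^2)}.\tag{1}$$

Its loss is $\Delta_n(\Psi,Y)=\frac1n\sum_iD_{\mathsf{KL}}(\mathbf y_i\|\boldsymbol\psi_i)$. This is the full-batch objective of Algorithm 1 of Law et al., as used in their visualizations.

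**Retained information:** The constant embedding has loss $I(Y)$. We measure the improvement over it:

$$J(F)=I(Y)-\Delta_n(\Psi,Y),\qquad J^*(Y)=\sup_{d,F}J(F),\qquad \Delta^*(Y)=I(Y)-J^*(Y).$$

Thus $0\le J^*\le I$, and no encoder achieves a loss below $\Delta^*$. Projecting $F$ onto the affine hull of its centers leaves $\Psi$ unchanged, so dimensions above $k-1$ add nothing.

**Free centers:** We say that $Y$ has an *exact free representation in $\mathbb R^d$* if the second formula in (1) equals $Y$ for some freely chosen points, centers and priors. This holds whenever $Y$ is the softmax of logits $\langle\mathbf f_i,\mathbf w_c\rangle+b_c$ with $\mathbf f_i,\mathbf w_c\in\mathbb R^d$. Indeed, take centers $\mathbf w_c/2$ and priors proportional to $\exp(b_c+\|\mathbf w_c\|^2/4)$.

### 2.2 THE OPTIMAL STUDENT

**Decoys:** The clustering cost of a row-stochastic $Q$ is

$$C(Q,F)=\frac1n\sum_{i,c}Q_{ic}\|\mathbf f_i-\boldsymbol\mu_c\|^2,$$

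where the centers are always computed from $Y$. We call $Q$ a *decoy* if $C(Q,F)\le C(Y,F)$ for every $F$. The cost is translation invariant and additive over coordinates, so it suffices to check mean-zero vectors $f\in\mathbb R^n$.

A decoy is *strict* if the inequality is strict for all such $f\ne0$. This says that a quadratic form depending continuously on $Y$ is definite. A strict decoy therefore remains a decoy under small perturbations of $Y$.

**Theorem 1.** *Every teacher has a unique decoy $Q^*$ minimizing $I_\pi$, and $J^*(Y)=I_\pi(Q^*)$. Every embedding satisfies $\Delta_n(\Psi,Q^*)\le J^*(Y)-J(F)$.*

So along any loss-minimizing sequence, the predictions converge to $Q^*$.

**Worst-case guarantee:** For $1\le p\le k/e$, let $J_k(p)$ be the infimum of $J^*(Y)$ over teachers with $k$ classes, any number of examples, and $I(Y)\ge\log(k/p)$. Let $J_k^{\rm bal}(p)$ be the same infimum over balanced teachers. For those, the condition says that the perplexity (the exponential of the mean row entropy) is at most $p$.

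**Theorem 2.** *Every teacher satisfies*

$$J^*(Y)\ge\frac{\operatorname{arsinh}(k/4)}{16k}\big(e^{I(Y)/2}-1\big)^2,\tag{2}$$

*and every balanced teacher satisfies*

$$J^*(Y)\ge\frac{\operatorname{arsinh}(\sqrt k/4)}{4\sqrt k}\,\sinh\frac{I(Y)}2.\tag{3}$$

*Conversely, $J_k(p)\le60\log(2k)/p$ and $J_k^{\rm bal}(p)\le\sqrt{18/p}\,\log k$. Hence, uniformly for $1\le p\le k/e$,*

$$J_k(p)=\Theta\Big(\frac{\log k}{p}\Big),\qquad J_k^{\rm bal}(p)=\Theta\Big(\frac{\log k}{\sqrt p}\Big).$$

*For $p>1$, the same holds when teachers must have strictly positive entries.*

Ambiguity subtracts $\log p$ from the information of a balanced teacher, but it can divide the information of the student by order $\sqrt p$. A large constant perplexity is enough to lose 99% of the information. The balanced upper bound holds even if the student also learns its priors (Lemma 8).

**Corollary 3.** *As $k\to\infty$,*

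$$\sup_Y\Delta^*(Y)=\log k-\log\log k+O(1),\qquad \sup_{Y\text{ balanced}}\Delta^*(Y)=\log k-2\log\log k+O(1).$$

The approximation term in Theorem 1 of Law et al. can therefore be $(1-o(1))\log k$ for every function class simultaneously.

## 3 RELATED WORK

**Metric learning:** Parametric Embedding (Iwata et al., 2007) fits class posteriors with free centers. Globerson & Roweis (2005) show that a KL objective for learning a Mahalanobis metric is convex, and that its dual maximizes entropy under a semidefinite constraint. Theorem 1 applies their technique to implicit centers. It also parallels the variational formulas of mismatched decoding (Merhav et al., 1994). Our main contribution is to determine how small the dual value can be. For hard labels, work on neural collapse shows that class means can be optimal classifier weights (Papyan et al., 2020; Koromilas et al., 2026). Corollary 3 shows that with soft labels they can be almost as bad as possible.

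**Dimensionality reduction:** The closest lower bounds we know come from the softmax bottleneck (Yang et al., 2018; Ganea et al., 2019). They rest on rank and vanish once $d\ge k-1$, whereas ours hold in every dimension. Zucchet et al. (2026) use neighborly polytopes to show that dimension $2s$ suffices for targets that are uniform on $s$ classes. The teachers behind Theorem 2 have only $O(p)$ nonzero entries per row, so sparsity gives no comparable protection when centers are implicit.

**Comparison of channels:** The two decoys used for Theorem 2 are essentially a symmetric channel and an erasure channel. Makur & Polyanskiy (2018) study domination by these channels in the less noisy order. That order is a quadratic comparison at *all* input distributions, and it forces the dominating channel to carry at least as much information. A decoy is compared at a single input distribution and can carry far less. The gap between maximal correlation and contraction of mutual information is a related phenomenon (Anantharam et al., 2013).

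## 4 CASE STUDIES

We now examine two uses proposed for DRPR: visualization and distillation.

### 4.1 VISUALIZATION

One might hope that a teacher with an exact low-dimensional picture is safe. This fails already in the plane.

**Proposition 4.** *For all large $k$, some teacher has an exact free representation in $\mathbb R^2$ and satisfies $I(Y)=\Omega((\log k)^{1/3})$ and $J^*(Y)=O((\log k)^{-1/3})$.*

By Theorem 1, the optimal student of this teacher asymptotically predicts the prior. In five dimensions the teacher's information can have the largest possible order.

**Theorem 5.** *For all large $k$, some teacher has an exact free representation in $\mathbb R^5$ and satisfies*

$$I(Y)\ge\tfrac19\log k,\qquad J^*(Y)\le10.$$

*It is the posterior of a mixture of $k$ centered Gaussians in $\mathbb R^3$, evaluated at finitely many unit vectors.*

**Interpretation:** Half of the probability goes to classes concentrated near great circles. Such a label is very informative, but averaging over a great circle damps the oscillations of any embedding. The other half goes to round classes, most of them coarse. These have lower clustering cost in every embedding, so they form a decoy with bounded information.

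### 4.2 DISTILLATION

Soft labels are valued for the probabilities of the runner-up classes (Hinton et al., 2015). If the confusions form an expander, the student loses these probabilities. Below, $\mathrm{Id}$ is the identity matrix, $U$ is the square stochastic matrix with equal entries, and matrix norms are spectral.

**Theorem 6.** *Let $A$ be a $k\times k$ doubly stochastic matrix with at most $m$ nonzero entries per row and $\|A-U\|<2\rho\le1$. Let $Y=\frac12\mathrm{Id}+\frac12A$, and call $c\ne i$ a runner-up for example $i$ if $A_{ic}>0$. On average over $i$:*

- *the teacher gives the runners-up total probability at least $\frac12-\rho-\frac1{2k}$;*
- *the optimal student $Q^*$ gives class $i$ probability at least $\frac12-7\rho$, and gives the runners-up at most $8\rho+\log(2m+2)/\log k$.*

Such matrices exist with $\rho=1/\sqrt m$ for every $k$ and every $m\ge4$ (Fact B2).

## 5 CONCLUSION

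Implicit centers can cost nearly all of a soft teacher's information, and no increase in dimension or encoder capacity recovers it. We determined this cost up to constants. The results are worst-case and asymptotic, so they do not predict the loss on a particular dataset. They also do not apply to the zero-shot variant of DRPR, whose centers come from a separate network. We do not know the smallest dimension that can replace five in a separation like Theorem 5.

## A THEORETICAL ANALYSIS

The proofs use three lemmas, established in Section A.4, and the standard facts in Appendix B. Splitting a column of $Y$ into two equal halves preserves $I$, $J^*$ and exact free representability. Where balance is not required, it therefore suffices to construct teachers with at most $k$ classes.

### A.1 THE OPTIMAL STUDENT AND THE WORST CASE

*Proof of Theorem 1.* Let $Z_i$ be the denominator of $\Psi_{ic}$. For every row-stochastic $Q$,

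$$\Delta_n(\Psi,Q)=I_\pi(Q)+C(Q,F)+\frac1n\sum_i\log Z_i.$$

Subtracting the case $Q=Y$ gives

$$J(F)+\Delta_n(\Psi,Q)=I_\pi(Q)+C(Q,F)-C(Y,F).\tag{4}$$

The left side is minimized at $Q=\Psi$, where it equals $J(F)$. Since the centers are linear in $F$, we can write $C(Q,F)-C(Y,F)=\langle B(Q),FF^\top\rangle$, with $B(Q)$ symmetric and affine in $Q$. As $d$ and $F$ vary, $FF^\top$ ranges over all positive semidefinite matrices. By Fact B1,

$$J^*(Y)=\sup_{G\succeq0}\min_Q\big[I_\pi(Q)+\langle B(Q),G\rangle\big]=\min_{Q:\,B(Q)\preceq0}I_\pi(Q).$$

The last constraint says that $Q$ is a decoy. The decoys form a compact convex set containing $Y$, and $I_\pi$ is continuous and strictly convex, so the minimizer is unique. The final claim follows from (4) with $Q=Q^*$. ∎

*Proof of Theorem 2.* Write $\mathbb E_i$ for the uniform average over examples and $\mathbb E_c$ for the average under $\boldsymbol\pi$. Set

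$$L_{ic}=Y_{ic}/\pi_c,\qquad v_i=\mathbb E_c(L_{ic}-1)^2,\qquad \Lambda_i=\max_cL_{ic}\ge1.\tag{5}$$

By Jensen's inequality, $I_i:=D_{\mathsf{KL}}(\mathbf y_i\|\boldsymbol\pi)\le\log(1+v_i)$.

**Lower bounding $J^*$.** For $x>0$, $\operatorname{arsinh}x$ increases and $\operatorname{arsinh}(x)/x$ decreases. So Lemma 7 gives, for every $b>0$,

$$J^*(Y)\ge\frac{\operatorname{arsinh}(b/4)}8\;\mathbb E_i\frac{v_i}{\max(\Lambda_i,b)}.$$

For (2), take $b=k$. We have $\mathbb E_i\Lambda_i\le\sum_c\mathbb E_iL_{ic}=k$. By Cauchy–Schwarz, the expectation in the display is at least $(\mathbb E_i\sqrt{v_i})^2/(2k)$. Now use $\sqrt{v_i}\ge\sqrt{1+v_i}-1\ge e^{I_i/2}-1$ and Jensen's inequality.

For (3), take $b=\sqrt k$. Balance gives $1+v_i=\mathbb E_cL_{ic}^2\ge\Lambda_i^2/k$. Hence

$$\frac{v_i}{\max(\Lambda_i,\sqrt k)}\ge\frac{v_i}{\sqrt{k(1+v_i)}}\ge\frac{2\sinh(I_i/2)}{\sqrt k},$$

and Jensen's inequality applies again. When $I(Y)\ge\log(k/p)\ge1$, the bounds (2) and (3) are $\Omega(\log k/p)$ and $\Omega(\log k/\sqrt p)$.

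**Upper bounding $J_k^{\rm bal}$.** If $p<18$, take $Y=\mathrm{Id}$. Otherwise let $m=\lceil p\rceil-2$, so that $m\ge16$, $m\ge8p/9$ and $m+1<p$. Take $A$ of size $k$ from Fact B2, and set

$$Y=t\,\mathrm{Id}+(1-t)A,\qquad t=2/\sqrt m.$$

This teacher is balanced and has at most $m+1$ nonzero entries per row, so $I(Y)>\log(k/p)$. Lemma 8 with $\rho=t$ gives $J^*(Y)\le4\log k/\sqrt m\le\sqrt{18/p}\,\log k$.

**Upper bounding $J_k$.** If $p<60$, take $Y=\mathrm{Id}$. Otherwise let $n=\lfloor k/2\rfloor\ge k/3$, $m=\lfloor p/4\rfloor\ge p/5$ and $\alpha=4/m<1/3$. Take $A$ of size $n$ from Fact B2, and set

$$Y=[\,(1-\alpha)A,\ \alpha\,\mathrm{Id}\,],\qquad Q=[\,(1-3\alpha)U,\ 3\alpha\,\mathrm{Id}\,].$$

Then $I(Y)=(1-\alpha)I(A)+\alpha\log n\ge\log(n/m)>\log(k/p)$.

Let $f\neq0$ have mean zero. The centers of the two blocks are $A^\top f$ and $f$, and $\|A^\top f\|^2\le\alpha\|f\|^2$. Therefore

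$$\begin{aligned}nC(Y,f)&=(1-\alpha)\big(\|f\|^2-\|A^\top f\|^2\big)\ge(1-2\alpha+\alpha^2)\|f\|^2,\\ nC(Q,f)&=(1-3\alpha)\big(\|f\|^2+\|A^\top f\|^2\big)\le(1-2\alpha-3\alpha^2)\|f\|^2.\end{aligned}$$

So $Q$ is a strict decoy, and

$$J^*(Y)\le I_\pi(Q)=(1-3\alpha)\log\frac{1-3\alpha}{1-\alpha}+3\alpha\log(3n)\le\frac{60\log(2k)}p.$$

**Positive entries.** For $p>1$, each teacher above has $I(Y)>\log(k/p)$. Mix its rows with the uniform distribution, with a weight tending to zero. This preserves balance, the strict information inequality and strict decoys, while $I_\pi(Q)$ varies continuously. The cases $Y=\mathrm{Id}$ use only $J^*\le\log k$. ∎

*Proof of Corollary 3.* The lower bounds follow from Theorem 2 with $p=\log k$ and $p=\log^2k$, respectively.

For the upper bounds we may assume $I(Y)\ge1$. Put $p=ke^{-I(Y)}$ and $a=c_0\log k$, for a small absolute constant $c_0>0$. Theorem 2 gives

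$$\Delta^*\le\log k-(\log p+a/p)\le\log k-\log a-1.$$

For balanced teachers it gives

$$\Delta^*\le\log k-(\log p+a/\sqrt p)\le\log k-2\log a-2.\qquad∎$$

### A.2 TEACHERS OF SMALL DIMENSION

*Proof of Proposition 4.* Let $r=\lfloor k/2\rfloor$, $\theta=1/\lceil(\log r)^{2/3}\rceil\le1/3$ and $n=r/\theta$. There are $r$ common classes and $r$ rare classes. Example $i\le r$ gives probability $1-\theta$ to common class $i$ and $\theta$ to rare class $i$. The other examples, called *vague*, are uniform on the common classes. The priors are $(1-\theta^2)/r$ and $\theta^2/r$. The first $r$ rows alone give $I(Y)\ge\theta\log(r/2)$.

Let $Q$ agree with $Y$ on vague examples. On example $i\le r$, let it give $3\theta$ to rare class $i$ and spread the remainder uniformly over the common classes. Then

$$I_\pi(Q)\le3\theta^2\log(3r/\theta)-\log(1-\theta^2)=O((\log k)^{-1/3}).$$

The difference $C(Q,f)-C(Y,f)$ depends on the vague coordinates only through their mean, which we translate to zero. Rare class $c$ then has center $f_c$, and common class $c$ has center $sf_c$, where $s=\theta/(1+\theta)$. Let $\bar f$ and $V$ be the averages of $f_i$ and $f_i^2$ over $i\le r$. Expanding the squares gives

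$$\begin{aligned}C(Y,f)&=\tfrac1n\|f\|^2-\theta^2V-(1-\theta^2)s^2V,\\ C(Q,f)&=\tfrac1n\|f\|^2-3\theta^2V+(1-3\theta^2)s^2V-2\theta(1-3\theta)s\bar f^{\,2}.\end{aligned}$$

So $C(Q,f)-C(Y,f)\le-2(\theta^2-s^2)V$, and the difference is negative definite in $(f_1,\dots,f_r)$. Hence $Q$ is a decoy for every nearby teacher whose vague rows are identical.

Finally, take distinct unit vectors $\mathbf u_1,\dots,\mathbf u_r\in\mathbb R^2$. Place example $i\le r$ at $\tau\mathbf u_i$ and the vague examples at $0$. At a point $\mathbf x$, give common class $c$ the logit $\langle\mathbf x,\mathbf u_c\rangle$ and rare class $c$ the logit $2\langle\mathbf x,\mathbf u_c\rangle-\tau+\log\frac\theta{1-\theta}$. These teachers converge to $Y$ as $\tau\to\infty$, so a large $\tau$ proves the claim. ∎

*Proof of Theorem 5.* Let $\Omega\subset\mathbb R^3$ be the upper unit hemisphere with its uniform probability measure. We identify functions on $\Omega$ with even functions on the sphere. For fixed $x$ and uniform $z$, the variable $|\langle x,z\rangle|$ is uniform on $[0,1]$. So the symmetric kernel

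$$K_\kappa(x,z)=e^{\kappa\langle x,z\rangle^2}\Big/\int_0^1e^{\kappa t^2}dt$$

integrates to one in each variable. By Fact B3, it acts on harmonics of even degree $\ell$ as a scalar $\lambda_\ell(\kappa)$. For a mean-zero $f$ with harmonic components $f^{(2)},f^{(4)},\dots$, the minimum below is attained at $g=K_\kappa f$:

$$\min_g\iint K_\kappa(x,z)\,(f(x)-g(z))^2\,dx\,dz=\sum_\ell\big(1-\lambda_\ell(\kappa)^2\big)\|f^{(\ell)}\|^2.\tag{6}$$

**Constructing the teacher.** Let $n=q^2$ be large. Cut $\Omega$ along the circles at Euclidean distance $\sqrt2\,a/q$ from the pole, for $a=1,\dots,q-1$. The $a$-th zone has measure $(2a-1)/n$, and we cut it by meridians into $2a-1$ congruent cells. This gives $n$ cells of measure $1/n$ and diameter $O(n^{-1/2})$. Choose an interior point $x_i$ in each cell. Set

$$N=\frac{\sqrt n}{\log^2n},\qquad h=\lceil\log_2\log n\rceil,\qquad\kappa_0=-N,\qquad\kappa_j=4^{j+3}\quad(1\le j\le h).$$

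Define $n\times n$ matrices $G^j_{ic}=K_{\kappa_j}(x_i,x_c)/n$, and let

$$R=[\,2^{-1}G^1,\ \dots,\ 2^{-h}G^h,\ 2^{-h}\mathrm{Id}\,].$$

Let $Y$ and $Q$ be the row normalizations of $[G^0,R]$ and $[0,R]$.

Put $\eta=1/\log^2n$, and write $\approx$ for equality up to a factor $e^{O(\eta)}$. Since all $|\kappa_j|\le N$, each kernel varies by at most such a factor on a product of two cells. All row and column sums of each $G^j$ are thus $\approx1$. Entrywise, $Y\approx\frac12[G^0,R]$ and $Q\approx[0,R]$.

**Showing that $Q$ is a strict decoy.** For a nonnegative matrix $G$, let

$$W_G(f)=\min_{g}\frac1n\sum_{i,c}G_{ic}(f_i-g_c)^2.$$

This is monotone and homogeneous in $G$, and additive over column blocks. The teacher's centers attain the minimum for each column of $Y$, and $Q\approx2Y$ on the columns of $R$. Hence

$$C(Y,f)\approx\tfrac12\big(W_{G^0}(f)+W_R(f)\big),\qquad C(Q,f)\approx W_R(f).\tag{7}$$

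Regard a mean-zero $f\in\mathbb R^n\setminus\{0\}$ as a step function on $\Omega$, with squared norm $V$. If the kernel in (6) is replaced by its values at the points $(x_i,x_c)$, the minimizing $g$ is a step function and the minimum is $W_{G^j}(f)$. Therefore

$$W_{G^0}(f)\approx\sum_\ell\big(1-\lambda_\ell(\kappa_0)^2\big)\|f^{(\ell)}\|^2,\qquad W_R(f)\approx\sum_\ell(1-b_\ell)\|f^{(\ell)}\|^2,$$

where $b_\ell=2^{-h}+\sum_{j=1}^h2^{-j}\lambda_\ell(\kappa_j)^2$.

Fix an even $\ell\ge2$, and let $j_0\ge1$ be least with $2^{j_0+1}\ge\ell$. Then $2^{j_0}\le\ell$, and $\kappa_j\ge16\ell^2$ for $j\ge j_0$. If $j_0\le h$, Lemma 9 gives $b_\ell\ge\frac34\,2^{1-j_0}$. If $j_0>h$, the term $2^{-h}$ alone gives this bound. Thus $b_\ell\ge\max\{3/(2\ell),\,2^{-h}\}$. Averaging these two bounds with weights $\frac23$ and $\frac13$, and using Lemma 9 again,

$$b_\ell\ge\frac1\ell+\frac{2^{-h}}3\ge\lambda_\ell(\kappa_0)^2+\frac{2^{-h}}3.$$

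By (7), $C(Y,f)-C(Q,f)\ge(2^{-h}/6-O(\eta))V$. This is positive for large $n$, because $2^{-h}\ge1/(2\log n)$.

**Upper bounding $I_\pi(Q)$.** On block $G^j$ with $j\ge1$, each row of $Q$ has mass $\approx2^{-j}$, and $\pi_c\approx2^{-j}/(2n)$. Lemma 9 then gives $Q_{ic}/\pi_c\le6\kappa_je^{O(\eta)}$. On the identity block, the row mass is $\approx2^{-h}\le1/\log n$ and the nonzero ratio is $\approx2n$. So, for large $n$,

$$I_\pi(Q)\le\sum_{j\ge1}2^{-j}\log(6\cdot4^{j+3})+1+o(1)=\log6+5\log4+1+o(1)<10.$$

**Lower bounding $I(Y)$.** Let $\varepsilon=N^{-1/2}\log n=n^{-1/4}\log^2n$. Let $E_i$ be the set of classes $c$ in block $G^0$ with $|\langle x_i,x_c\rangle|\le2\varepsilon$. Their cells cover the band $|\langle x_i,z\rangle|\le\varepsilon$, on which $K_{-N}(x_i,\cdot)$ has mass $1-o(1)$. They also lie inside the band $|\langle x_i,z\rangle|\le3\varepsilon$. So $\mathbf y_i(E_i)\ge\frac12-o(1)$ and $\boldsymbol\pi(E_i)=O(\varepsilon)$. Fact B4 gives $I(Y)\ge(\frac18-o(1))\log n$.

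There are $(h+2)n$ classes. Choosing the largest $q$ for which this is at most $k$ gives $\log n=(1-o(1))\log k$. Hence $I(Y)>\frac19\log k$ for large $k$.

**Representing the teacher.** In the definition of $Y$, replace $\mathrm{Id}_{ic}$ by $\exp(\tau(\langle x_i,x_c\rangle^2-1))$. No two of the $x_i$ are parallel, so this tends to $\mathrm{Id}_{ic}$ as $\tau\to\infty$. For large $\tau$, the strict inequalities above persist.

The teacher's logits now have the form $\beta_c+\gamma_c\langle x_i,z_c\rangle^2$ with unit vectors $z_c$. They are affine in $x_ix_i^\top-\mathrm{Id}/3$, which lies in the five-dimensional space of traceless symmetric matrices. This gives the exact free representation.

Subtracting $(|\gamma_c|+1)(\|x\|^2-1)$ changes no logit on the sphere and makes each quadratic part negative definite. So $Y$ is also the posterior of a mixture of centered Gaussians. ∎

### A.3 LOSING THE RUNNERS-UP

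*Proof of Theorem 6.* The claim about the teacher follows from $A_{ii}\le2\rho+1/k$.

For the student, test the decoy inequality with $\mathbf f_i=\mathbf e_i-\mathbf 1/k$. The centers are $\boldsymbol\mu_c=\frac12\mathbf f_c+\boldsymbol\xi_c$, where $\boldsymbol\xi_c=\frac12(A-U)\mathbf e_c$ has norm at most $\rho$. Since $\|\mathbf f_i-\frac12\mathbf f_c\|\le\frac32$,

$$\|\mathbf f_i-\boldsymbol\mu_c\|^2=\text{const}-\mathrm{Id}_{ic}+\epsilon_{ic},\qquad-3\rho\le\epsilon_{ic}\le4\rho.$$

So $C(Q^*,F)\le C(Y,F)$ implies $\mathbb E_iQ^*_{ii}\ge\mathbb E_iY_{ii}-7\rho\ge\frac12-7\rho$.

Let $s\le1$ be the average mass that $Q^*$ gives to class $i$ and its runners-up together. By Fact B4, Theorem 1, and Lemma 8 with $t=\frac12$,

$$s\log\frac k{m+1}-\log2\le I_\pi(Q^*)\le\big(\tfrac12+\rho\big)\log k.$$

Thus $s\le\frac12+\rho+\log(2m+2)/\log k$. Subtracting the mass on class $i$ finishes the proof. ∎

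### A.4 TECHNICAL TOOLS

The first lemma builds a student by giving each example its own axis.

**Lemma 7.** *In the notation (5), $J^*(Y)\ge\mathbb E_i\big[v_i\operatorname{arsinh}(\Lambda_i/4)/(8\Lambda_i)\big]$.*

*Proof.* Take $\mathbf f_i=\sqrt{na_i/2}\,\mathbf e_i\in\mathbb R^n$ with $a_i\ge0$. Then

$$2\langle\mathbf f_i,\boldsymbol\mu_c\rangle=a_iL_{ic},\qquad \|\boldsymbol\mu_c\|^2=\tfrac12\mathbb E_ja_jL_{jc}^2.$$

Put $D_{ic}=L_{ic}-1$, $\beta_c=\mathbb E_ja_jD_{jc}$ and $\gamma_c=\frac12\mathbb E_ja_jD_{jc}^2\ge0$. Within each row,

$$\Psi_{ic}\propto\pi_c\exp(a_iD_{ic}-\beta_c-\gamma_c).$$

We have $\sum_cY_{ic}D_{ic}=v_i$, $\mathbb E_c\beta_c=0$ and $\mathbb E_c\gamma_c=\frac12\mathbb E_ia_iv_i$. Hence

$$J(F)=\mathbb E_i\sum_cY_{ic}\log\frac{\Psi_{ic}}{\pi_c}\ge\tfrac12\mathbb E_ia_iv_i-\mathbb E_i\log\mathbb E_ce^{a_iD_{ic}-\beta_c}.$$

Apply Cauchy–Schwarz, then convexity of log-sum-exp to the average defining $\beta$, and then $\log x\le x-1$:

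$$\begin{aligned}\mathbb E_i\log\mathbb E_ce^{a_iD_{ic}-\beta_c}&\le\tfrac12\mathbb E_i\log\mathbb E_ce^{2a_iD_{ic}}+\tfrac12\log\mathbb E_ce^{-2\beta_c}\\&\le\tfrac12\mathbb E_i\big[\log\mathbb E_ce^{2a_iD_{ic}}+\log\mathbb E_ce^{-2a_iD_{ic}}\big]\\&\le\mathbb E_i\mathbb E_c\big[\cosh(2a_iD_{ic})-1\big].\end{aligned}$$

Write $s_i=2a_i\Lambda_i$. Since $|D_{ic}|\le\Lambda_i$ and $(\cosh x-1)/x^2$ increases with $|x|$,

$$J(F)\ge\mathbb E_i\,v_i\Big[\frac{s_i}{4\Lambda_i}-\frac{\cosh s_i-1}{\Lambda_i^2}\Big].$$

Choose $a_i$ so that $\sinh s_i=\Lambda_i/4$. Convexity of $\sinh$ on $[0,\infty)$ gives $\cosh s_i-1\le\frac12s_i\sinh s_i=s_i\Lambda_i/8$, and the claim follows. ∎

The second lemma shows that label smoothing is a decoy when the confusions expand.

**Lemma 8.** *Let $Y=t\,\mathrm{Id}+(1-t)A$, where $A$ is $k\times k$ and doubly stochastic, and $(1-t)\|A-U\|<\rho\le\min(t,1-t)$. Put $w=t+\rho$. Then $Q=w\,\mathrm{Id}+(1-w)U$ is a strict decoy, and $J^*(Y)\le w\log k$. The bound also holds for students that use arbitrary positive priors in (1).*

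*Proof.* For mean-zero $f\ne0$, the vector of centers $\mu=Y^\top f$ satisfies $\|\mu-tf\|<\rho\|f\|$. Since $t\ge w/2$,

$$\|\mu-\tfrac w2f\|<\big(\rho+t-\tfrac w2\big)\|f\|=\tfrac w2\|f\|.$$

Squaring gives $\|\mu\|^2<w\langle f,\mu\rangle$. Both $Y$ and $Q$ are doubly stochastic, so

$$k\,[C(Q,f)-C(Y,f)]=2f^\top(Y-Q)\mu=2\|\mu\|^2-2w\langle f,\mu\rangle<0.$$

By convexity, $I_\pi(Q)\le w\log k$. Changing the student's priors adds a term depending only on $c$ to each squared distance. It cancels in (4), because $Y$ and $Q$ have the same column sums. ∎

The third lemma controls the spherical kernels.

**Lemma 9.** *Let $\ell\ge2$ be even. If $\kappa\le0$, then $\lambda_\ell(\kappa)^2\le1/\ell$. If $\kappa\ge16\ell^2$, then $\lambda_\ell(\kappa)^2\ge3/4$. If $\kappa\ge1$, then $K_\kappa\le3\kappa$.*

*Proof.* By Fact B3, $\lambda_\ell(\kappa)=\mathbb E P_\ell(T)$, where $T\in[0,1]$ has density proportional to $e^{\kappa t^2}$.

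For $\kappa\le0$ this density is nonincreasing, so $T$ is stochastically smaller than a uniform variable. Jensen's and Bernstein's inequalities give

$$\lambda_\ell(\kappa)^2\le\frac2{\pi\ell}\,\mathbb E(1-T^2)^{-1/2}\le\frac2{\pi\ell}\int_0^1\frac{dt}{\sqrt{1-t^2}}=\frac1\ell.$$

For $\kappa\ge1$, the variable $S=1-T$ has unnormalized density $e^{-\kappa s(2-s)}$, which lies between $e^{-2\kappa s}$ and $e^{-\kappa s}$. Its integral is at least $(1-e^{-2\kappa})/(2\kappa)\ge3/(8\kappa)$. So $K_\kappa\le8\kappa/3$ and $\mathbb ES\le8/(3\kappa)$.

Since $P_\ell(1)=1$ and $|P_\ell'|\le\frac34\ell^2$, we get $\lambda_\ell(\kappa)\ge1-2\ell^2/\kappa$. This is at least $7/8$ when $\kappa\ge16\ell^2$. ∎

## B AUXILIARY RESULTS

**Fact B1** (Sion, 1958). Let $\mathcal Q$ and $\mathcal G$ be convex subsets of Euclidean spaces, with $\mathcal Q$ compact. If $\varphi$ is continuous on $\mathcal Q\times\mathcal G$, convex in its first argument and concave in its second, then $\sup_G\min_Q\varphi=\min_Q\sup_G\varphi$.

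**Fact B2** (Marcus et al., 2018). For every size $n$ and every $m\ge3$, some average $A$ of $m$ permutation matrices of size $n$ satisfies $\|A-U\|\le2\sqrt{m-1}/m<2/\sqrt m$.

**Fact B3.** Let $P_\ell$ be the Legendre polynomial with $P_\ell(1)=1$. By the Funk–Hecke formula, a kernel $\varphi(\langle x,z\rangle)$ on the unit sphere of $\mathbb R^3$, with the uniform probability measure, multiplies harmonics of degree $\ell$ by $\frac12\int_{-1}^1\varphi(t)P_\ell(t)\,dt$. For $\ell\ge1$ and $|t|<1$, we have $|P_\ell'(t)|\le\ell(\ell+1)/2$, and Bernstein's inequality (Szegő, 1975, Theorem 7.3.3) states that

$$P_\ell(t)^2\le\frac{2}{\pi\ell\sqrt{1-t^2}}.$$

**Fact B4.** For every nonempty set $E$ of classes, $D_{\mathsf{KL}}(\mathbf q\|\boldsymbol\pi)\ge\mathbf q(E)\log(1/\boldsymbol\pi(E))-\log2$. This follows from the data processing inequality applied to the indicator of $E$.
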